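# Short Proofs for Node-Weighted Buy-at-Bulk Network Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider non-uniform multicommodity buy-at-bulk network design in undirected graphs, in the two-cost form where every node has a non-negative cost and length. For $h$ pairs with total demand $D$, Chekuri, Hajiaghayi, Kortsarz and Salavatipour proved an $O(\min\{\log^3 h\log D,\ \log^5 h\log\log h\})$ approximation ratio. Gholami and Hajiaghayi recently improved it to $O(\log h)$. We give simpler proofs of both bounds. We keep, and reprove, the ball-packing step of the latter work, and finish in two ways.

* A single greedy spanner gives an $O(\log^2 h)$ approximation, which already implies the first bound.
* A budget rule and a counting argument give the $O(\log h)$ approximation.

Both algorithms are deterministic, run in polynomial time for arbitrary demands, and are compared with the natural LP relaxation.

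## 1 Introduction

In buy-at-bulk network design, a resource is paid for once when it is installed and again for every unit of traffic that crosses it. The first payment favors shared routes and the second favors short ones. In this paper the resources are the nodes of an undirected graph. This covers edge weights as well, since an edge can be subdivided. Our aim is to show that the known approximation guarantees have short and elementary proofs.

**Node-weighted non-uniform multicommodity buy-at-bulk (NMC-BB):** An instance consists of an undirected graph $G=(V,E)$, costs $c:V\to\mathbb{Q}_{\ge0}$, lengths $\ell:V\to\mathbb{Q}_{\ge0}$, and pairs $s_1t_1,\dots,s_ht_h$ with demands $\delta_i\ge0$. We seek a set $H\subseteq V$ that connects every pair and minimizes
$$c(H)+\sum_{i=1}^h\delta_i\,\ell_H(s_i,t_i),\tag{1}$$
where $\ell_H$ denotes distance in $G[H]$ under the node lengths. The *single-sink* problem is the case in which all pairs share an endpoint. *Node-weighted Steiner forest* is the case $\ell=0$. The version with sub-additive cost functions reduces to (1) at the loss of a constant factor [7, 8]. As in [7], all our theorems are stated for (1).

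**Results:** The main theorem of Chekuri et al. [7, Theorem 5.1] is an $O(\min\{\log^3h\log D,\ \log^5h\log\log h\})$ approximation for NMC-BB, where $D=\sum_i\delta_i$. We prove the following.

* An $O(\log^2h)$ approximation and integrality gap for NMC-BB (Theorem 4.1). This implies their theorem, and the proof is complete at the end of Section 4.
* An $O(\log h)$ approximation and integrality gap for NMC-BB (Theorem 5.1). This also implies the single-sink and Steiner forest bounds of [7]. It is optimal up to a constant factor unless P = NP, by the reduction from set cover in [13].

**Remark:** These ratios are not new. The $O(\log h)$ bound is due to Gholami and Hajiaghayi [11], who also obtain a strongly polynomial running time. Our contribution is the simpler proof. The only outside tools we use are linear programming, flow decomposition and the greedy set cover bound.

**Related Work:** Klein and Ravi [13] introduced spiders and obtained logarithmic ratios for node-weighted Steiner problems. For edge-weighted non-uniform buy-at-bulk, Meyerson, Munagala and Plotkin [17] gave an $O(\log h)$ ratio with a single sink, and Charikar and Karagiozova [6] gave the first non-trivial ratio for general pairs.

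The proof in [7] repeatedly extracts a junction tree of low density. It needs a spider-based integrality gap for the single-sink problem, low-stretch spanning trees and a density LP. The bound involving $D$ needs a separate algorithm based on shallow-light trees. Junction trees later gave $O(\log^4h)$ in general [8], and $O(\log^3|V|)$ for polynomially bounded demands [14]. Chekuri and Jain [9] bounded the edge-weighted integrality gap using hop-constrained oblivious routing.

The closest work is [11], whose rounding has two stages. The first packs balls at each cost scale and assigns to every pair a sequence of centers. Our Lemma 3.1 is this stage, and the credit for it belongs to [11]. The packing goes back to Berman and Coulston [4], and node-weighted forms of it appear in [5, 15].

The second stage of [11] builds a spanner on these sequences, one length class at a time, by growing balls. As described in [11, Section 1.3], it rests on two devices. Inside a ball, packets of mass are swept across the layers along planned routes, with rules for changing their origins when they meet. Between length classes, clusters are assigned activities and merged along stars taken from a forest of candidate links.

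**Techniques:** We use neither of these devices, nor spiders, density problems or tree embeddings. For the theorem of [7], the entire second stage can be replaced by the greedy spanner of Althöfer et al. [1]. This costs one more logarithm in length, the loss that [11] points out for routing the levels separately. Girth arguments were used earlier for Steiner forest [3], and spanners for uniform buy-at-bulk [12].

For the tight ratio we keep the outline of [11]: length classes, ball growing [2], and costs that telescope over the classes. Two steps are new.

* Inside a ball, every pair has a budget, and half of it is added to the budget of its parent. One quantity then doubles at every step of the route to the root (Lemma 5.2).
* Between classes we keep an arbitrary maximal separated set of centers. A direct count shows that the discarded centers pay for the class (Lemma 5.4).

**Organization:** Section 2 sets up the LP and Section 3 proves the packing lemma. Section 4 proves the $O(\log^2h)$ ratio. Section 5, which does not depend on Section 4, proves the $O(\log h)$ ratio.

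## 2 Preliminaries

Logarithms are to base 2. We assume that $h\ge2$ and that every pair is connected in $G$. By moving each endpoint of each pair to a new pendant node, we may assume that the $2h$ *terminals* are distinct and have zero cost and length. This changes neither the optimum nor the value of the LP below.

Our algorithms maintain a set $H$, initially the set of terminals. To *buy* a walk is to add its nodes to $H$. Its *price* is the total cost of its nodes outside $H$, so prices never increase. Its length counts nodes with multiplicity. For a function $g$ and a set $U$ we write $g(U)=\sum_{u\in U}g(u)$.

Let $\mathcal P_i$ be the set of simple $s_i$–$t_i$ paths. The natural relaxation is:

$$\begin{aligned}
\textbf{LP-NMC}\qquad\min\ \ &\sum_{v}c(v)x(v)+\sum_i\delta_i\sum_{p\in\mathcal P_i}\ell(p)f(p)\\
\text{subject to}\ \ &\sum_{p\in\mathcal P_i}f(p)=1&&1\le i\le h\\
&\sum_{p\in\mathcal P_i:\,v\in p}f(p)\le x(v)&&v\in V,\ 1\le i\le h\\
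&x,f\ge0.
\end{aligned}$$

Solving the equivalent arc-flow LP and decomposing the flows gives, in polynomial time, an optimal solution $(x,f)$ supported on polynomially many paths. Put
$$C=\sum_vc(v)x(v),\qquad L_i=2\sum_{p\in\mathcal P_i}\ell(p)f(p).$$
Call $H$ an *$(\alpha,\beta)$-rounding* if $c(H)\le\alpha C$ and $\ell_H(s_i,t_i)\le\beta L_i$ for every $i$. For such a set, (1) is at most $\max\{\alpha,2\beta\}$ times the LP optimum. The demands play no further role.

Call a path $p\in\mathcal P_i$ *short* if $f(p)>0$ and $\ell(p)\le L_i$. By Markov's inequality, the short paths of each pair carry flow at least $1/2$ (all of the flow if $L_i=0$). This is the filtering step of [16]. The capacity constraints give, for every $i$ and every $U\subseteq V$,
$$\sum_{p\in\mathcal P_i}f(p)\,c(p\cap U)\le\sum_{v\in U}c(v)x(v).\tag{2}$$
Let $Q_i$ be a cheapest short path of pair $i$. Taking $U=V$ shows that $c(Q_i)\le2C$.

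If $C=0$, we buy every $Q_i$ and are done. Otherwise we scale the costs so that $C=h$, keeping $(x,f)$ fixed. Scaling does not affect the definition of a rounding. We then buy every $Q_i$ of cost less than 1, at total cost at most $h$, and set those pairs aside. From now on "pair" means a remaining pair, and $h$ keeps its value. Thus
$$1\le c(Q_i)\le2h,$$
and we can afford to spend $O(h\log h)$.

We use the greedy set cover bound in the following form.

**Lemma 2.1 (Chvátal [10])** *Let $O_1,\dots,O_m\subseteq V$ with $m\ge 1$, and let $y:V\to\mathbb R_{\ge0}$ satisfy $y(O_j)\ge1$ for all $j$. The greedy algorithm finds in polynomial time a set $Z$ that meets every $O_j$ and has $c(Z)\le(1+\ln m)\sum_vc(v)y(v)$.*

## 3 Hubs and Ladders

A *hub* $a$ is a terminal together with a *weight* $w(a)\in\{1,2,4,\dots\}$. Hubs of different weights at the same terminal are different hubs.

A *ladder* for pair $i$ has a *height* $r_i\in\{1,2,4,\dots\}$. For each $z\in\{s_i,t_i\}$ and each $r\in\{1,2,4,\dots,r_i\}$, it specifies

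* a hub $a(z,r)$ of weight $r$, and
* a walk from $z$ to $a(z,r)$ of price at most $4r$, called an *arm of weight $r$*.

We require that $a(s_i,r_i)=a(t_i,r_i)$, and call this hub the *top* of the ladder.

Let $W=4h\log(4h)$. The following lemma is all that we need from the LP solution.

**Lemma 3.1 (after [11])** *In polynomial time, after buying nodes of cost $O(h\log h)$, we can find a set of hubs of total weight at most $W$ and a ladder on these hubs for every pair. The ladder of pair $i$ has height at most $2h$ and arms of length at most $3L_i$.*

**Proof.** We treat each power of two $r\in[1,2h]$ separately. There are at most $\log(4h)$ of them.

Let $z$ be a terminal of a pair $i$ with $c(Q_i)\ge r$. Read each short path of pair $i$ starting from $z$, and take its minimal prefix of cost at least $r$. The *ball* $B(z,r)$ is the union of these prefixes. Every $v\in B(z,r)$ is reached from $z$ by a path of length at most $L_i$ whose nodes other than $v$ cost less than $r$ in total.

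Scan these terminals in non-decreasing order of $L_i$. When $z$ is scanned, let $O(z,r)$ be the set of nodes of $B(z,r)$ that lie in $B(z',r)$ for some previously opened hub $z'$ of weight $r$. If $x(O(z,r))<1/4$, open a hub of weight $r$ at $z$.

Suppose that $z$ opens a hub. The short paths of its pair that avoid $O(z,r)$ carry flow at least $1/2-1/4=1/4$. Each has cost at least $r$ inside $U=B(z,r)\setminus O(z,r)$. By (2),
$$\sum_{v\in U}c(v)x(v)\ge r/4.$$
The sets $U$ of different hubs of weight $r$ are disjoint, so these hubs have total weight at most $4C=4h$. Summing over $r$ gives the bound $W$.

Now take all the sets $O(z,r)$, over all $r$, for which no hub was opened. There are at most $2h\log(4h)$ of them, and each has $x$-value at least $1/4$. Lemma 2.1 with $y=4x$ gives a set $Z$ of cost $O(h\log h)$ that meets them all. Buy $Z$.

If $z$ opened a hub of weight $r$, let $a(z,r)$ be that hub, with the one-node walk as its arm. Otherwise pick $v\in Z\cap O(z,r)$, and let $a(z,r)$ be an earlier hub of weight $r$ whose ball contains $v$. The arm goes from $z$ to $v$ and then to this hub. Its price is less than $2r$ because $v$ has been bought. Its length is at most $2L_i$ by the order of the scan.

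Finally, let $r_i$ be the power of two with $r_i\le c(Q_i)<2r_i$. Redefine $a(t_i,r_i)$ to be $a(s_i,r_i)$. Its new arm follows $Q_i$ from $t_i$ to $s_i$, and then the arm of weight $r_i$ at $s_i$. This walk has price at most $4r_i$ and length at most $3L_i$. ∎

## 4 A Greedy Algorithm for Multicommodity Buy-at-Bulk

In this section we prove the following, which implies the main theorem of [7].

**Theorem 4.1** *An $(O(\log h),O(\log^2h))$-rounding can be found in deterministic polynomial time. Hence NMC-BB has an $O(\log^2h)$ approximation with respect to LP-NMC.*

**The algorithm:** Take the ladders of Lemma 3.1. The hubs of pair $i$ form a sequence
$$a(s_i,1),\ a(s_i,2),\ \dots,\ a(s_i,r_i)=a(t_i,r_i),\ \dots,\ a(t_i,2),\ a(t_i,1).$$
Two consecutive hubs $a(z,r)$ and $a(z,2r)$ are joined through $z$ by their arms. Call this walk a *rung*. It has length at most $6L_i$. Its price is at most $12r$, which is at most 12 times the weight of either end.

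Let $k=\lceil\log W\rceil$, and let $F$ be a graph on the hubs, initially without edges. Process the pairs in non-decreasing order of $L_i$. For each pair, buy its two arms of weight 1 and then examine its rungs one by one. If the ends of a rung are not joined in $F$ by a path of at most $2k$ edges, buy the rung and add it to $F$ as an edge.

**Proof of Theorem 4.1.** By construction, $F$ has no cycle of at most $2k$ edges. It follows that every non-empty subgraph of $F$ has a vertex of degree at most 2. Otherwise, the non-backtracking walks of $k$ edges from one vertex of that subgraph would end at $3\cdot2^{k-1}>W$ or more distinct vertices, whereas there are at most $W$ hubs.

Repeatedly delete a hub of degree at most 2 and charge its remaining edges to it. A hub $a$ is charged at most $24w(a)$. The algorithm therefore spends at most $24W+8h=O(h\log h)$ beyond the purchases of Sections 2 and 3.

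Just after pair $i$ is processed, every edge of $F$ is a bought walk of length at most $6L_i$. The pair has at most $2\log(2h)$ rungs, and the ends of each are within $2k$ edges in $F$. Adding the two arms of weight 1, we get
$$\ell_H(s_i,t_i)\le6L_i+2\log(2h)\cdot2k\cdot6L_i=O(\log^2h)\,L_i.\qquad∎$$

## 5 A Tight Approximation for Multicommodity Buy-at-Bulk

The greedy algorithm allows a logarithmic detour for every rung. We now arrange a single such detour for the whole ladder, and recover the bound of [11].

**Theorem 5.1** *An $(O(\log h),O(\log h))$-rounding can be found in deterministic polynomial time. Hence NMC-BB has an $O(\log h)$ approximation with respect to LP-NMC.*

**Overview of the algorithm:** Start from the ladders of Lemma 3.1. Round each positive $L_i$ up to the nearest integer power of 17 and call the result $\Lambda_i$. Put $\Lambda_i=0$ if $L_i=0$. Pairs with the same value are connected in the same *round*. After a round we thin out the hubs that it used, and the retired hubs pay for the round. The steps are in Figure 1. For a set $S$ of pairs, $A(S)$ denotes the set of hubs on their current ladders.

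> For each distinct value $\Lambda$ among the $\Lambda_i$, in increasing order, let $T=\{i:\Lambda_i=\Lambda\}$ and do the following.
>
> 1. **Trim.** For each $i\in T$, lower $r_i$ to the least $r$ with $a(s_i,r)=a(t_i,r)$, and drop the part of the ladder above it.
> 2. **Connect.** Buy arms for the pairs of $T$ as in Lemma 5.3.
> 3. **Thin.** For each weight, *keep* a maximal set of hubs of that weight in $A(T)$ whose pairwise $\ell_H$-distances exceed $16\Lambda$. *Retire* the other hubs of $A(T)$. For each retired hub $a$, choose a kept hub $a'$ of the same weight with $\ell_H(a,a')\le16\Lambda$. In the ladders of all later rounds, replace $a$ by $a'$ and extend the affected arms along a shortest $a$–$a'$ path in $G[H]$.

*Figure 1: The algorithm for Theorem 5.1.*

The hub $a'$ in Step 3 exists by maximality. Extensions lie inside $H$ and so add no price, and the two top arms of a ladder are redirected together. Thus ladders remain ladders. A retired hub never appears again.

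An arm is extended at most once per round. Hence, in round $\Lambda$, every arm of a pair in $T$ has length at most
$$3\Lambda+16\Lambda\left(\frac1{17}+\frac1{17^2}+\cdots\right)=4\Lambda.\tag{3}$$
This also holds for $\Lambda=0$, since that round comes first.

### 5.1 Connecting the Pairs of One Round

Call two pairs *adjacent* if their ladders share a hub.

**Lemma 5.2 (Budget lemma)** *Let $S$ be a set of pairs, each within $d$ steps of a root $\rho\in S$ in the adjacency graph on $S$. Let $M=2(|S|+w(A(S)))$. In polynomial time we can buy arms of total price at most $64M$ so that:*

1. *the terminals of each pair in $S$ are joined by a walk made of at most $16d+8\log M+2$ bought arms;*
2. *each hub $a\in A(S)$ lies on the ladder of a pair in $S$ that has bought all its arms of weight at most $2w(a)$.*

**Proof.** Take a breadth-first search tree of $S$ rooted at $\rho$. For each hub in $A(S)$, choose as its *owner* a pair of least depth whose ladder contains it. Define budgets from the leaves upward by
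$$b(i)=1+w(\text{hubs owned by }i)+\frac12\sum_{j\text{ a child of }i}b(j).$$
Summing over $i$ gives $b(S)\le|S|+w(A(S))+b(S)/2$, so $b(S)\le M$.

Each pair $i$ buys all its arms of weight at most $4b(i)$. On each side of the ladder these weights sum to at most $8b(i)$, so the pair pays at most $64b(i)$. This proves the bound on the price. The owner of a hub $a$ has budget at least $w(a)$, which proves part 2.

For part 1, put
$$\Phi(i)=b(i)\cdot4^{-\operatorname{depth}(i)}.$$
We claim that from either terminal $z$ of a pair $i\ne\rho$, at most four bought arms lead to a terminal of a pair $j\in S$ with $\Phi(j)\ge2\Phi(i)$.

* **Case 1: $r_i>2b(i)$.** Let $r$ be the power of two with $2b(i)<r\le4b(i)$. Then $r\le r_i$. Let $j$ be the owner of $a(z,r)$. Both $i$ and $j$ have bought their arms to this hub, so two arms lead from $z$ to a terminal of $j$. Moreover $b(j)\ge r>2b(i)$, and $j$ is no deeper than $i$.

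* **Case 2: $r_i\le2b(i)$.** Pair $i$ has bought its whole ladder. So $z$ reaches any hub of that ladder in at most three arms, crossing to the other terminal through the top if necessary. Let $j$ be the parent of $i$. Since $4b(j)\ge2b(i)\ge r_i$, pair $j$ has bought its arm to a hub that it shares with $i$. Moreover $b(j)\ge b(i)/2$, and the depth drops by one.

In both cases $\Phi(j)\ge2\Phi(i)$, which proves the claim.

All values of $\Phi$ lie in $[4^{-d},M]$. So from any terminal of $S$ we reach a terminal of $\rho$ within $2d+\log M$ applications of the claim. The root owns its top hub, so its two terminals are joined by two bought arms. Joining the walks from $s_i$ and from $t_i$ proves part 1. ∎

**Lemma 5.3** *In round $\Lambda$ we can buy, in polynomial time, arms of total price at most $128(|T|+2w(A(T)))$ so that $\ell_H(s_i,t_i)\le O(\log h)\,\Lambda$ for all $i\in T$, and part 2 of Lemma 5.2 holds with $T$ in place of $S$.*

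**Proof.** Pick a pair $\rho\in T$ that has not been removed. Let $S_m$ be the set of pairs within $m$ steps of $\rho$ in the adjacency graph on the unremoved pairs of $T$. Take the least $m\ge0$ with
$$w(A(S_{m+1}))\le2\,w(A(S_m)).$$
All these weights lie in $[1,W]$, so $m\le\log W$. Apply Lemma 5.2 to $S_{m+1}$, remove its pairs, and repeat until none is left.

Every unremoved pair that used a hub of $A(S_m)$ belonged to $S_{m+1}$. Hence the sets $A(S_m)$ of different iterations are disjoint, and the weights $w(A(S_{m+1}))$ sum to at most $2w(A(T))$. This gives the bound on the price.

Each application has $d\le1+\log W$ and $M\le2(h+W)$. So each pair is joined by $O(\log h)$ arms, each of length at most $4\Lambda$ by (3). Finally, every hub of $A(T)$ occurs in some application, which gives the last assertion. ∎

### 5.2 Paying for All the Rounds

**Lemma 5.4** *If a round with pair set $T$ retires the set $R$ of hubs, then $w(A(T))\le4|T|+6w(R)$.*

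**Proof.** The hubs of weight 1 contribute at most $2|T|$. Consider a kept hub $a$ of weight $r\ge2$. By Lemma 5.3, $a=a(z,r)$ for a terminal $z$ of some pair $i\in T$ that has bought all its arms of weight at most $2r$. Fix such a pair. We assign to $a$ a hub $\varphi(a)$ that is two bought arms away from it, and hence within distance $8\Lambda$ by (3).

* **Type 1: $r<r_i$.** Let $\varphi(a)=a(z,2r)$. This is a hub of $A(T)$ of weight $2w(a)$.

* **Type 2: $r=r_i$.** The hubs $a(s_i,r/2)$ and $a(t_i,r/2)$ are distinct because the ladder was trimmed. Both are two bought arms away from $a$, so they are within $16\Lambda$ of each other. Hence at least one of them is retired, and we let $\varphi(a)$ be such a hub. It lies in $R$ and has weight $w(a)/2$.

Two kept hubs of the same type with the same image would have equal weights and be within $16\Lambda$ of each other, which Step 3 excludes. So $\varphi$ is injective on each type. The hubs of type 1 therefore weigh at most $w(A(T))/2$ in total, and those of type 2 weigh at most $2w(R)$. Adding the hubs of weight 1 and the retired hubs,
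$$w(A(T))\le\tfrac12w(A(T))+2w(R)+2|T|+w(R).$$
Rearranging proves the lemma. ∎

**Proof of Theorem 5.1.** By Lemmas 5.3 and 5.4, a round spends at most $128(9|T|+12w(R))$. Each pair belongs to one round, and each hub is retired at most once. All the rounds together therefore spend at most $128(9h+12W)=O(h\log h)$. With the purchases of Sections 2 and 3, and since $C=h$, we get $c(H)=O(\log h)\,C$.

Since $\Lambda_i\le17L_i$, Lemma 5.3 gives $\ell_H(s_i,t_i)\le O(\log h)\,L_i$ for every pair, and later purchases cannot increase this distance. There are at most $h$ rounds, and every step is deterministic and takes polynomial time. ∎

## References

[1] I. Althöfer, G. Das, D. Dobkin, D. Joseph and J. Soares. On sparse spanners of weighted graphs. *Discrete Comput. Geom.* 9, 1993.

[2] B. Awerbuch. Complexity of network synchronization. *J. ACM* 32, 1985.

[3] B. Awerbuch, Y. Azar and Y. Bartal. On-line generalized Steiner problem. *Theoret. Comput. Sci.* 324, 2004.

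[4] P. Berman and C. Coulston. On-line algorithms for Steiner tree problems. *STOC*, 1997.

[5] S. Borst, M. Eliáš and M. Venzin. Stronger adversaries grow cheaper forests: online node-weighted Steiner problems. arXiv:2410.18542, 2024.

[6] M. Charikar and A. Karagiozova. On non-uniform multicommodity buy-at-bulk network design. *STOC*, 2005.

[7] C. Chekuri, M. T. Hajiaghayi, G. Kortsarz and M. R. Salavatipour. Approximation algorithms for node-weighted buy-at-bulk network design. *SODA*, 2007.

[8] C. Chekuri, M. T. Hajiaghayi, G. Kortsarz and M. R. Salavatipour. Approximation algorithms for nonuniform buy-at-bulk network design. *SIAM J. Comput.* 39, 2010.

[9] C. Chekuri and R. Jain. Approximation algorithms for hop constrained and buy-at-bulk network design via hop constrained oblivious routing. arXiv:2404.16725, 2024.

[10] V. Chvátal. A greedy heuristic for the set-covering problem. *Math. Oper. Res.* 4, 1979.

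[11] I. Gholami and M. T. Hajiaghayi. Nonuniform buy-at-bulk network design: tight approximation and LP integrality gap. arXiv:2611.06894, 2026.

[12] A. Gupta, R. Ravi, K. Talwar and S. W. Umboh. LAST but not least: online spanners for buy-at-bulk. arXiv:1611.00052, 2016.

[13] P. Klein and R. Ravi. A nearly best-possible approximation algorithm for node-weighted Steiner trees. *J. Algorithms* 19, 1995.

[14] G. Kortsarz and Z. Nutov. Approximating some network design problems with node costs. *Theoret. Comput. Sci.* 412, 2011.

[15] J. Koutsoutis, J. Lerner, R. Levin and J. Yu. Stochastic gradient meets randomized rounding: new algorithms for node-weighted Steiner problems. arXiv:2608.06807, 2026.

[16] J.-H. Lin and J. S. Vitter. ε-approximations with minimum packing constraint violation. *STOC*, 1992.

[17] A. Meyerson, K. Munagala and S. Plotkin. Cost-distance: two metric network design. *SIAM J. Comput.* 38, 2008.
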